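# Retakes and AI Delegation: A Short Proof of the Asymptotic First-Best under Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal tests an AI agent before deciding whether to deploy it. The agent is either aligned or misaligned, chooses between a good and a bad action, and cannot tell the tests from one another or from the real task. Chen, Ghersengorin and Petersen (2024) show that a principal with commitment power approaches her first-best payoff as the number of available tests grows. We give a short proof of this theorem, for all parameter values and all best replies. The principal groups the tests into rounds and deploys if some round is flawless. A single round screens the misaligned agent, and a suitable number of *retakes* disciplines it. The proof rests on one chain of inequalities. It uses no first-order condition, law of large numbers or variance estimate.

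## 1 Introduction

An AI system that recognises a test can behave well in it and badly afterwards. Chen, Ghersengorin and Petersen (2024), henceforth CGP, study a principal who prevents this by imposing *imperfect recall*, so that the agent must follow the same strategy in testing and in deployment. Their main theorem, Proposition 1 of their paper, says that commitment and a large number of tests bring her arbitrarily close to her first-best payoff. Depending on preferences, this requires either *screening* out the misaligned agent or deploying it while *disciplining* its behaviour.

CGP treat the two cases with different arguments. For screening, they solve the agent's problem through its first-order condition. For disciplining, they deploy when the share of good actions reaches a cutoff, and use the concentration of the binomial distribution to place the best reply just above that cutoff. Two gaps must then vanish together: one between the best reply and the cutoff, and one between the cutoff and the agent's break-even point. The rates are left unspecified, although they matter (see Remark 1). The difficulty is that the agent must be pushed almost to indifference and yet still choose to pass almost surely.

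Can this be arranged without solving the agent's problem or balancing two rates? We show that it is enough to let the agent retake the screening test. The chance of passing then has a closed form. Comparing a best reply with one fixed strategy yields a chain of two inequalities. Its outer terms show that the agent is disciplined, and its first link then shows that the agent is deployed. This proves the theorem (Proposition 1).

Retakes use many tests, which is harmless for a theorem that asserts no rate of convergence. As a supplement, we apply the same comparison to CGP's cutoff policy. With $N$ tests and an explicit cutoff, the loss in the disciplining case is $O(N^{-1/6})$ (Proposition 2). The proof of Proposition 1 does not use this result.

**Related literature.** The model and the theorem are due to CGP, whose Appendix A.1 contains the only earlier proof we know of. The screening argument below is also essentially theirs: it appears in their informal discussion, and we only note that it makes their first-order condition unnecessary. Our contribution is the proof of the disciplining case. In later work, Kovařík et al. (2025) illustrate screening and disciplining under the policy that tolerates no bad action, and Bergemann et al. (2026) study mechanisms for AI agents in which the designer also controls rewards.

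We borrow two ideas from elsewhere. As a Boolean function, the retake policy is the *tribes* function of Ben-Or and Linial (1985). Building a sharp threshold from series and parallel connections goes back to Moore and Shannon (1956); see also Valiant (1984). Controlling an unknown best reply through the payoff of one benchmark strategy is familiar from review strategies (Radner, 1985) and linking mechanisms (Jackson and Sonnenschein, 2007). No result from these papers is needed below.

## 2 Model: testing under imperfect recall

We use CGP's model. The agent privately knows its type, which is misaligned ($M$) with probability $\pi\in[0,1]$ and aligned ($A$) otherwise. The task is a choice between a good action $g$ and a bad action $b$. Everyone receives $0$ if the agent is not deployed. Otherwise payoffs depend only on the action taken in deployment, with $G,R>0$:

| | $g$ | $b$ |
|---|---|---|
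| Principal and type $A$ | $G$ | $-1$ |
| Type $M$ | $-1$ | $R$ |

The principal commits to an *imperfect recall mechanism* (IR-mechanism). It consists of a number of tests $N\le\bar N$ and a policy $\sigma:\{b,g\}^N\to[0,1]$, which gives the probability of deployment after each test record. The agent cannot distinguish between episodes. Its strategy is therefore a single probability $\gamma\in[0,1]$ of playing $g$, used independently in each test and in deployment. As in CGP, each type maximises its *ex ante* payoff.

Let $D(\gamma)$ be the probability that strategy $\gamma$ leads to deployment, and write

$$r=\frac{R}{R+1},\qquad w(\gamma)=(G+1)\gamma-1 .$$

Type $A$ maximises $D(\gamma)w(\gamma)$. Type $M$ expects $(R+1)(r-\gamma)$ once deployed, so it maximises $D(\gamma)(r-\gamma)$. Since $D$ is a polynomial, each type has a nonempty compact set of best replies. At best replies $(\gamma_A,\gamma_M)$, the principal receives

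$$(1-\pi)D(\gamma_A)w(\gamma_A)+\pi D(\gamma_M)w(\gamma_M).$$

A mechanism *guarantees* a payoff if she receives at least that much at every pair of best replies.

**The first-best payoff.** Type $M$ can obtain zero by playing $r$. So in any mechanism, each of its best replies satisfies

$$D(\gamma_M)=0\quad\text{or}\quad\gamma_M\le r. \tag{1}$$

The principal therefore receives at most $(1-\pi)G+\pi\max\{0,w(r)\}$, where $w(r)=\frac{RG-1}{R+1}$. If $R\le 1/G$, this bound is the *perfect screening payoff*

$$U^{PS}=(1-\pi)G. \tag{PS}$$

If $R>1/G$, it is the *maximal disciplining payoff*

$$U^{MD}=(1-\pi)G+\pi w(r)=(1-\pi)G+\pi\left(\frac{R}{R+1}G-\frac1{R+1}\right). \tag{MD}$$

## 3 Retakes: screening and disciplining

### 3.1 Retakes approach the first-best

**Proposition 1** (CGP, Proposition 1)**.** *Fix $G,R>0$, $\pi\in[0,1]$ and $\eta>0$. For all sufficiently large $\bar N$, some IR-mechanism guarantees the principal:*

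*(i) (Screening-is-best) $U^{PS}-\eta$, if $R\le 1/G$.*

*(ii) (Disciplining-is-best) $U^{MD}-\eta$, if $R>1/G$.*

No mechanism exceeds the first-best, so the payoff she can guarantee converges to it as $\bar N\to\infty$. One mechanism for each $\eta$ is enough, since it remains available when $\bar N$ increases.

Both cases use the *retake policy*: run $m$ rounds of $k$ tests each, and deploy exactly when some round consists entirely of good actions. Under this policy, $D(\gamma)=1-(1-\gamma^k)^m$. The inequality $1-x\le e^{-x}$ and the union bound give

$$1-e^{-m\gamma^k}\;\le\; D(\gamma)\;\le\; m\gamma^k. \tag{2}$$

Since $D(1)=1$, the aligned type's unique best reply is $\gamma_A=1$, which contributes $(1-\pi)G$ to the principal's payoff. Only the misaligned type remains to be considered.

The intuition for disciplining is as follows. The principal picks a target $c$ just below $r$ and offers enough retakes for an agent playing $c$ to expect about $k$ flawless rounds. Type $M$ can then secure nearly $r-c$. A strategy noticeably below $c$ almost never produces a flawless round, so a best reply cannot earn much more than $r-c$ per deployment. To match what it can secure, the agent must therefore be deployed almost surely.

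*Proof for screening-is-best.* Take $m=1$. By (1), $D(\gamma_M)=\gamma_M^k\le r^k$. As $w\ge-1$, the principal is guaranteed $U^{PS}-\pi r^k$, and $r^k\to0$. □

*Proof for disciplining-is-best.* Fix $c\in(0,r)$ with $w(c)>w(r)-\eta$. For each $k$, take $m=\lceil k/c^k\rceil$, so that $k\le mc^k\le k+1$. Let $\gamma_k$ be a best reply of type $M$ that is worst for the principal, and let $d_k$ be its probability of deployment. Then

$$(1-e^{-k})(r-c)\;\le\; d_k\,(r-\gamma_k)\;\le\;(k+1)\left(\frac{\gamma_k}{c}\right)^{k}. \tag{3}$$

The first inequality compares $\gamma_k$ with the strategy $c$, using the lower bound in (2). The second uses $r-\gamma_k\le1$ and the upper bound in (2).

Taking $k$-th roots of the outer terms of (3) gives $\liminf\gamma_k\ge c$. Hence $\limsup\,(r-\gamma_k)\le r-c$, and the first inequality in (3) forces $d_k\to1$. It follows that

$$\liminf_{k\to\infty} d_k\,w(\gamma_k)\ge w(c)>w(r)-\eta,$$

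so for large $k$ the principal is guaranteed $U^{MD}-\eta$. □

### 3.2 A finite-test bound for the cutoff policy

The proof above uses exponentially many rounds in $k$. The same comparison with a benchmark strategy also works for CGP's cutoff policy, at the price of Chebyshev's inequality and a choice of rates. It then gives an explicit bound.

**Proposition 2** (Cutoff policy)**.** *Suppose $R>1/G$ and $r^{-6}<N\le\bar N$. Deploying exactly when the share of good actions in $N$ tests is at least $r-N^{-1/6}$ guarantees the principal*

$$U^{MD}-5\pi(G+1)N^{-1/6}.$$

The cutoff leaves type $M$ a rent that vanishes, but more slowly than the sampling noise. The agent then finds it worthwhile to keep a safe distance above the cutoff. The proof is in Appendix A.

**Remark 1.** *The cutoff cannot approach $r$ at an arbitrary speed. Let $R>1/G$ and $\pi>0$, and use the cutoff $r-a/\sqrt N$ for a fixed $a>0$. Since $D$ is increasing, (1) gives $D(\gamma_M)w(\gamma_M)\le D(r)w(r)$. By the central limit theorem, $D(r)\to\Phi\big(a/\sqrt{r(1-r)}\big)<1$, where $\Phi$ is the standard normal distribution function. The principal's payoff thus stays bounded away from $U^{MD}$.*

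## 4 Concluding remarks

In CGP's model with commitment, one family of deterministic policies approaches the first-best in both cases. The principal sets a long test that tolerates no bad action. The number of attempts she allows determines whether it screens the misaligned agent or disciplines it.

**Source of the simplification.** For a given target $c$, the benchmark strategy in (3) is $c$ itself, whatever the value of $k$. The agent's margin of safety comes from the factor $k$ in the number of rounds. That factor makes the benchmark pass with probability tending to one, and it disappears when $k$-th roots are taken. This is why no second vanishing sequence is needed.

**Scope.** The argument relies on commitment and on episodes being indistinguishable, as does the theorem it proves. It does not address CGP's separate results on equilibrium without commitment, informative signals or stochastic deployment.

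## Appendix

## A Omitted Proof

*Proof of Proposition 2.* Let $\epsilon=N^{-1/6}$ and $c=r-\epsilon$, both of which lie in $(0,r)$. Since $D(1)=1$, the aligned type contributes $(1-\pi)G$ as before.

Under strategy $\gamma$, the share $X$ of good actions has mean $\gamma$ and variance at most $1/N=\epsilon^6$. Chebyshev's inequality gives $\Pr(|X-\gamma|>\epsilon^2)\le\epsilon^2$. Therefore

$$D(c+\epsilon^2)\ge1-\epsilon^2\qquad\text{and}\qquad D(\gamma)(c-\gamma)\le\epsilon^2\ \text{ for all }\gamma\in[0,1].$$

The second bound is immediate if $c-\gamma\le\epsilon^2$. Otherwise it follows from $D(\gamma)\le\epsilon^2$ and $c-\gamma\le1$.

Let $\gamma_M$ be any best reply of type $M$, and write $d=D(\gamma_M)$ and $v=d(r-\gamma_M)$. Comparing $\gamma_M$ with the strategy $c+\epsilon^2\in(0,r)$ gives

$$\epsilon-2\epsilon^2\;\le\;(1-\epsilon^2)(\epsilon-\epsilon^2)\;\le\; v\;=\;\epsilon d+d(c-\gamma_M)\;\le\;\epsilon d+\epsilon^2 .$$

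Hence $d\ge1-3\epsilon$ and $v\le2\epsilon$. Since $0<w(r)\le G$,

$$d\,w(\gamma_M)=d\,w(r)-(G+1)v\;\ge\; w(r)-3G\epsilon-2(G+1)\epsilon\;\ge\; w(r)-5(G+1)\epsilon .$$

Multiplying by $\pi$ and adding $(1-\pi)G$ gives the result. □

## References

BEN-OR, M. AND N. LINIAL (1985): "Collective Coin Flipping, Robust Voting Schemes and Minima of Banzhaf Values," in *Proceedings of the 26th Annual Symposium on Foundations of Computer Science*, 408–416.

BERGEMANN, D., A. KOH, AND S. MORRIS (2026): "Mechanism Design for Alignment and Control," arXiv:2609.01595.

CHEN, E. O., A. GHERSENGORIN, AND S. PETERSEN (2024): "Imperfect Recall and AI Delegation," Global Priorities Institute Working Paper No. 30-2024.

JACKSON, M. O. AND H. F. SONNENSCHEIN (2007): "Overcoming Incentive Constraints by Linking Decisions," *Econometrica*, 75, 241–257.

KOVAŘÍK, V., E. O. CHEN, S. PETERSEN, A. GHERSENGORIN, AND V. CONITZER (2025): "AI Testing Should Account for Sophisticated Strategic Behaviour," arXiv:2508.14927.

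MOORE, E. F. AND C. E. SHANNON (1956): "Reliable Circuits Using Less Reliable Relays," *Journal of the Franklin Institute*, 262, 191–208 and 281–297.

RADNER, R. (1985): "Repeated Principal-Agent Games with Discounting," *Econometrica*, 53, 1173–1198.

VALIANT, L. G. (1984): "Short Monotone Formulae for the Majority Function," *Journal of Algorithms*, 5, 363–366.
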